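# A SHORT PROOF OF THE ORACLE PROPERTY FOR GENERALIZED ADDITIVE PARTIAL LINEAR MODELS WITH HIGH-DIMENSIONAL COVARIATES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the oracle property stated by Lian and Liang (2013) for the adaptive group LASSO in generalized additive partial linear models. One comparison with an explicit weighted least squares fit yields sparsity, the convergence rate, and asymptotic normality. As in the original, the number of nonzero functions is bounded, and the spline dimension $K$ and the number $s_2$ of nonzero coefficients satisfy $(K+s_2)^2/n\to0$. Counterexamples show that the printed statements are false, so we prove them in corrected form. We assume a smooth convex loss, conditionally subexponential errors, normalized irrelevant covariates, and a corrected condition on the weights. We also need either uniform curvature or a small-bias condition, the latter being automatic in the normality theorem. The limiting variance acquires a term due to centering the splines.

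## 1. INTRODUCTION

In a generalized additive partial linear model (GAPLM), a transformed conditional mean is the sum of a linear form in some covariates and smooth univariate functions of the others. Lian and Liang (2013), hereafter LL, allow both groups of covariates to outnumber the observations. They approximate the functions by splines and penalize the quasi-likelihood with adaptive weights, following Zou (2006) and Huang, Horowitz, and Wei (2010). Their main result is the oracle property, stated in three parts as their Theorems 1–3: irrelevant components are removed, relevant ones are estimated at a specified rate, and the linear coefficients are asymptotically normal.

LL first derive a rate for the estimator restricted to the true model. They then sketch normality by referring to the fixed-dimensional proof of Wang, Liu, Liang, and Carroll (2011), and finally check the optimality conditions. The hard step is to control a nonlinear remainder evaluated at the estimator. In this literature that is usually done by empirical process theory; see, for example, Cheng, Zhou, and Huang (2014). Wang, Xue, Qu, and Liang (2014) obtain normality for a related estimator when the dimensions are $o(n^{1/5})$. The elementary inequalities of Kuchibhotla (2018) avoid empirical processes, but with $N$ bounded regressors they leave a remainder of order $N^{3/2}/n$, which calls for $N^3/n\to0$.

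We evaluate the remainder at a weighted least squares fit instead. This fit is linear in the errors, so a direct moment calculation shows that the gradient of the loss is small there. Convexity then places the estimator within $O_P(N/n)$ of the fit, apart from bias, and all three theorems follow from that one bound. There is no separate consistency argument, no entropy calculation, and no appeal to another limit theorem for spline estimators.

The ingredients have precedents. Trapping a convex minimizer near the minimizer of a quadratic approximation is the method of Hjort and Pollard (2011). Bellec and Kuchibhotla (2019) develop such comparisons for penalized estimators with sub-Gaussian designs. Expansions in growing dimension that exploit the hat matrix go back at least to Portnoy (1985) and Mammen (1989). Our last step for sparsity is the one in LL, also known as the primal–dual witness argument (Wainwright, 2009). The identification of the variance follows the usual treatment of series estimators (Newey, 1997).

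Section 2 states the theorems and records how the hypotheses differ from those printed in LL. Section 3 gives counterexamples to the printed statements, and Section 4 concludes. The Appendix contains the complete proof.

## 2. ESTIMATION METHODS AND ASYMPTOTICS

The observations $(W_i,X_i,Y_i)$, $i\le n$, are independent copies of $(W,X,Y)$, whose law may depend on $n$. For known $g$ and $V$,

$$E(Y|W,X)=g^{-1}(m_0),\qquad \mathrm{Var}(Y|W,X)=V\{g^{-1}(m_0)\},\qquad m_0=\alpha_0(W)+X^{\mathrm T}\beta_0.$$

Here $X\in R^{p_2}$, $\alpha_0(W)=\sum_{j\le p_1}\alpha_{0j}(W_j)$, and $E\alpha_{0j}(W_j)=0$. Only the first $s_1$ functions and the first $s_2$ coefficients are nonzero. We call these components active and the others null, and a superscript $(1)$ selects the active coordinates. The symbol $\|\cdot\|$ denotes the Euclidean, operator, or $L_2[0,1]$ norm. Positive constants $c,C$ do not depend on $n$ or on any index.

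### 2.1. The Adaptive Group LASSO Estimator

Take the $(K+1)$-dimensional space of splines of a fixed order on $[0,1]$ with equally spaced knots. Let $\mathcal S_j$ be its subspace defined by $\sum_if(W_{ij})=0$. With $Q(\mu,y)=\int_\mu^y(y-t)/V(t)\,dt$, the estimator $(\hat\alpha,\hat\beta)$ minimizes

$$\sum_iQ\Big(g^{-1}\Big(\sum_j\alpha_j(W_{ij})+X_i^{\mathrm T}\beta\Big),Y_i\Big)+n\lambda_1\sum_j\omega_{1j}\|\alpha_j\|+n\lambda_2\sum_j\omega_{2j}|\beta_j| \tag{1}$$

over $\alpha_j\in\mathcal S_j$ and $\beta$. The nonnegative weights may depend on the data. Those of null components may be infinite, with $\infty\cdot0=0$.

Let $q_l(x,y)=\partial_x^lQ(g^{-1}(x),y)$, $\varepsilon=-q_1(m_0,Y)$, and $\rho=\{(g^{-1})'(m_0)\}^2/V\{g^{-1}(m_0)\}$. The model gives

$$E(\varepsilon|W,X)=0,\qquad E(\varepsilon^2|W,X)=E\{q_2(m_0,Y)|W,X\}=\rho.$$

Let $\Gamma^{add}$ be the coordinatewise projection of $X^{(1)}$, in the inner product $E(\rho ff')$, onto the sums $\sum_{j\le s_1}h_j(W_j)$ with square-integrable, mean-zero $h_j$. Put

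$$\tilde X=X^{(1)}-\Gamma^{add},\qquad \Xi=E(\rho\tilde X\tilde X^{\mathrm T}),\qquad \pi=E(\rho\tilde X).$$

Let $\phi_j$ be an $L_2[0,1]$-orthonormal basis of the splines with $Ef(W_j)=0$, and let $U^\circ$ stack $\phi_1(W_1),\dots,\phi_{s_1}(W_{s_1})$ and $X^{(1)}$. With $d$ as in (A4) below, set

$$N=K+s_2,\qquad b=\lambda_1\|\omega_1^{(1)}\|+\lambda_2\|\omega_2^{(1)}\|,\qquad r=\sqrt{N/n}+K^{-d}+b.$$

The first six assumptions are numbered as in LL.

**(A1)** $W_j\in[0,1]$ for all $j$, and $EX_j^4\le C$ for $j\le s_2$.

**(A2)** The eigenvalues of $E(U^\circ U^{\circ\mathrm T})$ lie in $[c,C]$.

**(A3)** $Q(g^{-1}(x),y)$ is convex and twice continuously differentiable in $x$, and $c\le\rho\le C$. For some $M=M(W,X,Y)$ with $E(M^4|W,X)\le C$,
$$q_2(m_0,Y)\le M,\qquad |q_2(m_0+t,Y)-q_2(m_0,Y)|\le M|t|\quad\text{for }|t|\le c.$$

**(A4)** The $\alpha_{0j}$ are bounded by $C$. For some $d>1/2$, they and the univariate components of $\Gamma^{add}$ satisfy $|f^{(k)}(s)-f^{(k)}(t)|\le C|s-t|^{d-k}$, where $k$ is the largest integer below $d$. The spline order is at least $d+2$.

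**(A5)** $E(|\varepsilon|^k|W,X)\le k!J^{k-2}R^2/2$ for all $k\ge2$ and some constants $J,R$.

**(A6)** The weights satisfy
$$\sqrt{\frac{\log(p_1K\vee n)}n}+r=o_P\Big(\min_{j>s_1}\lambda_1\omega_{1j}\Big),\qquad \sqrt{\frac{\log(p_2\vee n)}n}+r=o_P\Big(\min_{j>s_2}\lambda_2\omega_{2j}\Big).$$

Two further conditions supply bounds that the proof in LL uses without stating, in its displays (A.10)–(A.12) and (A.4), respectively.

**(B1)** Let $\tau_1=K+\log(p_1\vee n)$ and $\tau_2=\log(p_2\vee n)$. Let $\mathcal X_1$ consist of the vectors $(f(W_{ij}))_{i\le n}$ with $j>s_1$, $f\in\mathcal S_j$, and $\|f\|=1$. Let $\mathcal X_2$ consist of the columns $(X_{ij})_{i\le n}$ with $j>s_2$. Then
$$\sup_{x\in\mathcal X_l}\big(\|x\|+\sqrt{\tau_l}\,\|x\|_\infty\big)=O_P(\sqrt n),\qquad l=1,2.$$

**(B2)** Either (a) $c\le q_2(x,y)\le C$ for all $x,y$, or (b) $(K^{-d}+b)(\sqrt K+\max_i\|X_i^{(1)}\|)=o_P(1)$.

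**THEOREM 1.** *Suppose that $s_1$ is bounded, $N^2/n\to0$, and (A1)–(A6), (B1), and (B2) hold. With probability tending to one, (1) has a minimizer, and every minimizer has $\hat\alpha_j=0$ for $j>s_1$ and $\hat\beta_j=0$ for $j>s_2$.*

**THEOREM 2.** *Under the conditions of Theorem 1,*

$$\sum_{j\le s_1}\|\hat\alpha_j-\alpha_{0j}\|^2+\|\hat\beta^{(1)}-\beta_0^{(1)}\|^2=O_P\Big(\frac{K+s_2}n+\frac1{K^{2d}}+\lambda_1^2\|\omega_1^{(1)}\|^2+\lambda_2^2\|\omega_2^{(1)}\|^2\Big).$$

**THEOREM 3.** *Suppose that the conditions of Theorem 1 other than (B2) hold, and that $\sqrt n(K^{-d}+b)=o_P(1)$. Let*

$$\Omega=\Xi^{-1}+\mathrm{Var}\{\alpha_0(W)\}\,\Xi^{-1}\pi\pi^{\mathrm T}\Xi^{-1}.$$

*For every deterministic sequence of unit vectors $e\in R^{s_2}$,*

$$\sqrt n\,e^{\mathrm T}(\hat\beta^{(1)}-\beta_0^{(1)})\big/\sqrt{e^{\mathrm T}\Omega e}\ \to\ N(0,1)\quad\text{in distribution}.$$

*If $s_2$ and $\Omega$ do not depend on $n$, then $\sqrt n(\hat\beta^{(1)}-\beta_0^{(1)})\to N(0,\Omega)$.*

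LL give the variance as $\Xi^{-1}$. That is correct when $\pi=0$. It is also correct for all slopes when an active intercept is present: if $X_1\equiv1$, then $\pi$ is the first column of $\Xi$, and the extra term affects the intercept alone.

### 2.2. Discussion of the Assumptions

The rate in Theorem 2 and the bias conditions in Theorem 3 are exactly those of LL. Four changes to the hypotheses are substantive, and Section 3 shows that none can simply be omitted.

1. In (A6), the norms of the active weights enter to the first power. LL print their squares.
2. We add (B1).
3. We add (B2) to Theorems 1 and 2.
4. We assume $N^2/n\to0$ in all three theorems. LL print it in Theorem 2 and in their Proposition A.2, and their proof of Theorem 1 uses the sample eigenvalue bound that they derive from it.

The remaining differences make the regularity conditions precise, and we do not claim that they are necessary. Constants are uniform, and (A2) is written in a nonrandom basis. Assumption (A3) states the convexity and the smoothness near $m_0$ on which the optimality conditions and Taylor expansions in LL rely. Assumption (A5) is conditional on the covariates. This is the printed condition when $\varepsilon$ is independent of them, and it is automatic for logistic and Poisson responses with $c\le\rho\le C$.

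Least squares satisfies (A3), as do logistic and Poisson regression with $c\le\rho\le C$. For other convex losses, $M=C(1+|Y|)$ works if $g^{-1}$ and $V>0$ are smooth, $m_0$ is bounded, and $E(Y^4|W,X)\le C$.

Part (a) of (B2) is contained in condition (C2) of Wang et al. (2011). Part (b) admits logistic and Poisson regression. Since

$$\sqrt K+\max_i\|X_i^{(1)}\|=O_P\{(nN^2)^{1/4}\}=o_P(\sqrt n), \tag{2}$$

it holds automatically in Theorem 3. It also holds for the tuning recommended by LL, namely bounded $s_2$, $K\asymp n^{1/(2d+1)}$, and $b=O_P(\sqrt{K/n})$.

When $N^2/n\to0$, (B1) holds if the null $X_j$ and the densities of the null $W_j$ are uniformly bounded and $K\log p_1+\log p_2=O(n)$. Indeed, Chernoff's bound shows that all knot intervals simultaneously contain $O_P(n/K)$ observations, and fact (F1) of the Appendix then bounds both norms.

## 3. COUNTEREXAMPLES TO THE PRINTED STATEMENTS

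In every example $p_1=1$, $W$ is uniform and independent of $X$, $d=2$, and $K\asymp n^{1/3}$. The model is linear with standard normal errors, except in Example 4. In Examples 2–5, $\alpha_0=0$, the spline has infinite weight, and $\lambda_2=1$. Each of those four examples satisfies all our hypotheses except the one named.

**Example 1 (the variance).** Let $X\equiv1$, $\beta_0=1$, and $\alpha_0(w)=w-1/2$, with zero weights. The spline columns sum to zero, so $\hat\beta=\bar Y$ and $n\mathrm{Var}(\hat\beta)=13/12=\Omega$. However, $\Xi^{-1}=1$.

**Example 2 (the squares in (A6)).** Let $X_1=X_2$ be a random sign, $\beta_0=(1,0)^{\mathrm T}$, $\omega_{21}=n^{-1/6}$, and $\omega_{22}=n^{-1/4}$. The printed (A6) reduces to $n^{-1/3}=o(n^{-1/4})$ and so holds. The second copy is penalized less, so $\hat\beta_1=0$ and $\hat\beta_2\to1$ in probability.

**Example 3 (condition (B1)).** Let the active covariate be a random sign with zero weight. Add $n^6$ independent symmetric null covariates with $P(|X_j|>x)=x^{-5}$ for $x\ge1$, each with weight 1. Let $\hat\varepsilon$ be the least squares residual in the true model. Correct selection requires $|\sum_iX_{ij}\hat\varepsilon_i|\le n$ for every null $j$. With probability tending to one, some $|\hat\varepsilon_i|\ge1$. Given such an $\hat\varepsilon$, symmetry shows that each $j$ violates the inequality with probability at least $n^{-5}/2$, independently of the others. Thus the probability of correct selection tends to zero.

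In the last two examples $s=s_2$ is even, and $Z\in\{\pm1\}^s$ and $\zeta\in\{\pm1\}$ are uniform. They are independent of each other and of an event $A$. Put $e_+=s^{-1/2}(1,\dots,1)^{\mathrm T}$, and obtain $e_-$ by changing the sign of its last $s/2$ entries.

**Example 4 (condition (B2)).** Consider logistic regression with $s\asymp n^{1/3}$, $P(A)=1/s$, $\beta_0=e_-$, and

$$X=(I-e_+e_+^{\mathrm T}-e_-e_-^{\mathrm T})Z+\zeta e_-+\sqrt s\,1_Ae_+.$$

The covariates are bounded, $EXX^{\mathrm T}=I$, and $m_0=\zeta$. Give the first $s/2$ coefficients weight $s^{-3/4}$ and the rest weight zero, so that $b\to0$. Divide (1) by $n$ and subtract the average loss at $\beta_0$. At $\beta_0-e_+$ the penalty vanishes and the result is $O_P(s^{-1/2})$, because the loss is 1-Lipschitz. On $\|\beta-\beta_0\|\le1/2$ the penalty exceeds $s^{-1/4}/8$, while convexity bounds the change in loss below by $-O_P(\sqrt{s/n})$. With probability tending to one no minimizer lies in this ball, contrary to the printed Theorem 2.

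**Example 5 (the condition $N^2/n\to0$).** Let $s\asymp n^{3/5}$, $P(A)=s^{-2}$, and

$$X^{(1)}=(I-e_+e_+^{\mathrm T})Z+(s1_A+n^{-1/10}\zeta)e_+,\qquad X_{s+1}=\zeta.$$

The active coefficients equal 1 and have weight $n^{-1/2}$. The null coefficient has weight $n^{-3/20}$, whereas $r\asymp n^{-1/5}$. With probability tending to one, $A$ never occurs in the sample, and then $m_0=\sqrt s\,n^{-1/10}\zeta$. Fitting this by $X_{s+1}$ alone makes (1), divided by $n$, equal to $O_P(n^{1/20})$.

Now suppose $\beta_{s+1}=0$. If $\sum_j\beta_j\ge s/2$, the penalty divided by $n$ is at least $cn^{1/10}$. Otherwise the residual contains $\zeta$ with coefficient at least $cn^{1/5}$. The sample vector of $\zeta$ lies at distance $\{1+o_P(1)\}\sqrt n$ from the span of the $s$ columns of $Z$, so the average loss is at least $cn^{2/5}$. Hence the null covariate is selected with probability tending to one.

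## 4. CONCLUDING REMARKS

The corrected oracle property rests on one estimate, a bound for the gradient at a weighted least squares fit. The condition $N^2/n\to0$ enters naturally, because $N^2/n$ bounds the sum of squared leverages. We have treated arbitrary weights satisfying (A6), as LL do in their Theorems 1–3. Their Theorem 4, which concerns a preliminary estimator for constructing weights, is a separate statement that we neither use nor prove.

## APPENDIX

Write $P_*$ and $E_*$ for probability and expectation given all covariates. A subscript $i$ denotes the value at observation $i$, and $m,\varepsilon,\rho$ also denote the $n$-vectors of values of $m_0,\varepsilon,\rho$. We work throughout on events whose probability tends to one. Besides Lyapunov's central limit theorem, we use three textbook facts.

**(F1)** A function with the smoothness in (A4) is uniformly within $CK^{-d}$ of a spline (de Boor, 2001, Ch. XII). If the function has mean zero, the spline can be centered too. By equivalence of norms on polynomials, every spline satisfies $\sup_If^2\le CK\int_If^2$ on each knot interval $I$.

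**(F2)** Under (A5), if $x\in R^n$ depends only on the covariates, Bernstein's inequality (Boucheron, Lugosi, and Massart, 2013, Thm. 2.10) gives
$$P_*\{|x^{\mathrm T}\varepsilon|>R\|x\|\sqrt{2\tau}+J\|x\|_\infty\tau\}\le2e^{-\tau},\qquad\tau>0.$$
Integrating the tail yields $E_*(x^{\mathrm T}\varepsilon)^8\le C\|x\|^8$.

**(F3)** There is a set of at most $5^K$ unit vectors $a\in R^K$ such that $\|z\|\le2\max_a|a^{\mathrm T}z|$ for all $z$ (Vershynin, 2018, Secs. 4.2 and 4.4).

### A.1. Preliminary Results

*The active design.* Let $\bar\phi_j$ be the sample mean of $\phi_j(W_j)$, so that $\phi_j-\bar\phi_j$ is a basis of $\mathcal S_j$. The active design matrix $\mathbf U$ has rows $U_i^{\mathrm T}$, where $U_i=U_i^\circ-\bar z$ and $\bar z$ stacks the active $\bar\phi_j$ and $s_2$ zeros. By (F1) and (A1),
$$\|\phi_j(\cdot)\|^2\le CK\ \text{pointwise},\qquad E\|U^\circ\|^4\le CN^2,\qquad \|\bar z\|=O_P(\sqrt{K/n}).$$

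For any $v=v(W,X,Y)$ with $E(v^2|W,X)\le C$,

$$\Big\|n^{-1}\sum_iv_iU_iU_i^{\mathrm T}-E(vU^\circ U^{\circ\mathrm T})\Big\|=o_P(1). \tag{A.1}$$

Indeed, with $U_i^\circ$ in place of $U_i$, the expected squared Frobenius norm is at most $CN^2/n$. Centering adds at most $2\|\bar z\|\|n^{-1}\sum v_iU_i^\circ\|+\|\bar z\|^2|\bar v|$, which is $o_P(1)$ by the Cauchy–Schwarz inequality and the uncentered case with $v=1$. In particular, $H=\sum_i\rho_iU_iU_i^{\mathrm T}$ and $\mathbf U^{\mathrm T}\mathbf U$ have eigenvalues of exact order $n$.

*The restricted criterion.* Restricted to the active components, (1) is $\ell(\theta)+\mathcal P(\theta)$, the loss plus the penalty. The penalty is a seminorm with $\mathcal P(\theta)\le2nb\|\theta\|$. With $\psi(t)=(q_1(m_i+t_i,Y_i))_{i\le n}$, we have $\psi(0)=-\varepsilon$ and $\nabla\ell(\theta)=\mathbf U^{\mathrm T}\psi(\mathbf U\theta-m)$.

Put $w_i=q_2(m_i,Y_i)$. Enlarge $M$ so that $M\ge1$, and so that $M\ge\sup q_2$ under (B2a). Call $t\in R^n$ *admissible* if (B2a) holds or if $\|t\|_\infty\le c_0$, where $c_0$ is a small constant. There is a constant $\kappa>0$ such that, for all admissible $t$,

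$$0\le q_2(m_i+t_i,Y_i)\le2M_i,\qquad \sum_iq_2(m_i+t_i,Y_i)U_iU_i^{\mathrm T}\succeq\kappa nI. \tag{A.2}$$

This is immediate under (B2a). Otherwise use $|q_2(m_i+t_i,Y_i)-w_i|\le c_0M_i$ and apply (A.1) to $w$ and $M$.

*The least squares fit.* Let $\theta_0$ consist of $\beta_0^{(1)}$ and the $\phi_j$-coefficients of the approximants to $\alpha_{0j}$ from (F1). Centering at the sample mean gives

$$\mathbf U\theta_0-m=h-\bar\alpha\mathbf 1,\qquad \|h\|_\infty\le CK^{-d},\qquad \bar\alpha=n^{-1}\sum_i\alpha_0(W_i)=O_P(n^{-1/2}).$$

Define

$$\tilde\theta=\theta_0+H^{-1}\mathbf U^{\mathrm T}(\varepsilon+\bar\alpha\rho),\qquad u=\mathbf U(\tilde\theta-\theta_0)-\bar\alpha\mathbf 1.$$

Then $\mathbf U\tilde\theta-m=u+h$, and the normal equations read

$$\sum_i(\rho_iu_i-\varepsilon_i)U_i=0. \tag{A.3}$$

Since $E_*\|\mathbf U^{\mathrm T}\varepsilon\|^2=\mathrm{tr}\,H$, we also have $\|\tilde\theta-\theta_0\|=O_P(\sqrt{N/n})$.

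**PROPOSITION A.1.** *Suppose that $s_1$ is bounded, $N^2/n\to0$, and (A1)–(A5) and (B2) hold. Let $r_*=N/n+K^{-d}+b$. With probability tending to one, $\ell+\mathcal P$ has a minimizer. Every minimizer $\hat\theta$ satisfies*

$$\|\hat\theta-\tilde\theta\|=O_P(r_*),\qquad \|\hat\theta-\theta_0\|=O_P(r),\qquad \|\psi(\mathbf U\hat\theta-m)+\varepsilon\|=O_P(\sqrt n\,r).$$

**Proof.** *Step 1: the fitted values are small.* Let $\delta_i=(1+\|U_i\|)/\sqrt n$, so that $\sum_i\delta_i^4=O_P(N^2/n)$. Write $\lesssim$ for an inequality up to an $O_P(1)$ factor that depends only on the covariates and is common to all $i$. With $L=\mathbf UH^{-1}\mathbf U^{\mathrm T}$,

$$u_i=\sum_kL_{ik}\varepsilon_k+\nu_i,\qquad \nu_i=\bar\alpha(U_i^{\mathrm T}H^{-1}\mathbf U^{\mathrm T}\rho-1).$$

The eigenvalue bounds give $L_{ii}+\sum_kL_{ik}^2+\nu_i^2\lesssim\delta_i^2$. Hence $E_*u_i^8\lesssim\delta_i^8$ by (F2), and $E_*(M_i^2u_i^4)\lesssim\delta_i^4$ by the Cauchy–Schwarz inequality. Therefore

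$$\sum_iM_i^2u_i^4=O_P(N^2/n). \tag{A.4}$$

In particular $\|u\|_\infty=o_P(1)$. Because (B2b) forces $K\to\infty$, both $u$ and $u+h$ are admissible.

*Step 2: the gradient at $\tilde\theta$ is small.* Put $\xi_i=w_i-\rho_i$, so that $E_*\xi_i=0$. By (A.3),

$$\nabla\ell(\tilde\theta)=\mathbf U^{\mathrm T}\{\psi(u+h)-\psi(u)\}+\sum_i\{\psi_i(u)+\varepsilon_i-w_iu_i\}U_i+\sum_i\xi_iu_iU_i.$$

The first term is $O_P(nK^{-d})$ by (A.2). In the second, (A3) bounds the braces by $M_iu_i^2/2$. That term is thus $O_P(N)$ by (A.4) and $\|\mathbf U\|=O_P(\sqrt n)$.

The third term vanishes for canonical links. In general, write $u_i=L_{ii}\varepsilon_i+u_i'$, where $u_i'$ does not involve $Y_i$. The diagonal part has norm at most $\|\mathbf U\|(\sum_iL_{ii}^2\xi_i^2\varepsilon_i^2)^{1/2}=O_P(N)$. For the rest, conditional independence gives

$$\begin{aligned}E_*\Big\|\sum_i\xi_iu_i'U_i\Big\|^2&=\sum_i\|U_i\|^2E_*\xi_i^2\,E_*u_i'^2+\sum_{i\ne k}L_{ik}^2\,U_i^{\mathrm T}U_k\,E_*(\xi_i\varepsilon_i)E_*(\xi_k\varepsilon_k)\\&\lesssim\sum_i\|U_i\|^2\delta_i^2=O_P(N^2),\end{aligned}$$

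where we used $2|U_i^{\mathrm T}U_k|\le\|U_i\|^2+\|U_k\|^2$. Thus $\|\nabla\ell(\tilde\theta)\|+2nb=O_P(nr_*)$.

*Step 3: convexity.* Fix $A>0$. On the ball $\|\theta-\tilde\theta\|\le Ar_*$, the vector $\mathbf U\theta-m$ is admissible. This is trivial under (B2a). Under (B2b) it follows from $r_*\max_i\|U_i\|=o_P(1)$, the part $N/n$ of $r_*$ being covered by (2). By (A.2), on the boundary of the ball,

$$(\ell+\mathcal P)(\theta)-(\ell+\mathcal P)(\tilde\theta)\ge Ar_*\{\kappa nAr_*/2-\|\nabla\ell(\tilde\theta)\|-2nb\}.$$

By Step 2, the right side is positive with probability arbitrarily close to one when $A$ is large. The convex function $\ell+\mathcal P$ then attains its minimum, and does so only inside the ball. This proves the first bound, and the second follows from the triangle inequality.

Finally, $\hat t=\mathbf U\hat\theta-m=\mathbf U(\hat\theta-\theta_0)+h-\bar\alpha\mathbf 1$ is admissible. By (A.2), and (A.1) with $v=M^2$,
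$$\|\psi(\hat t)+\varepsilon\|^2\le4\sum_iM_i^2\hat t_i^2=O_P(nr^2).\qquad\blacksquare$$

### A.2. Proofs of Theorems 1 and 2

Let $j$ run over the null components of both types. Choose an orthonormal basis of each null $\mathcal S_j$. Each null component then has a design matrix $G_j$ with $K$ columns or one column, a coefficient $\theta_j$, and a penalty $n\gamma_j\|\theta_j\|$, where $\gamma_j$ is $\lambda_1\omega_{1j}$ or $\lambda_2\omega_{2j}$.

For components of type $l$, apply (F2) with $\tau=2\tau_l$ to each null column or, for splines, to each $G_ja$ with $a$ as in (F3). The failure probabilities sum to at most $2/n$. Hence (B1) gives $\max_j\|G_j^{\mathrm T}\varepsilon\|=O_P(\sqrt{n\tau_l})$, as well as $\max_j\|G_j\|=O_P(\sqrt n)$. With $\hat\psi=\psi(\mathbf U\hat\theta-m)$, Proposition A.1 yields

$$\|G_j^{\mathrm T}\hat\psi\|\le\|G_j^{\mathrm T}\varepsilon\|+\|G_j\|\|\hat\psi+\varepsilon\|=O_P(\sqrt{n\tau_l}+nr)$$

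uniformly in $j$. By (A6) and $\sqrt{nK}\le nr$, this is less than $n\gamma_j$ for all $j$ simultaneously.

Optimality of $\hat\theta$ gives $\hat\psi^{\mathrm T}\mathbf U(\theta-\hat\theta)+\mathcal P(\theta)-\mathcal P(\hat\theta)\ge0$ for all $\theta$. By convexity of the full loss, the value of (1) at any $(\theta,(\theta_j)_j)$ is therefore at least

$$\ell(\hat\theta)+\mathcal P(\hat\theta)+\sum_j\big(n\gamma_j-\|G_j^{\mathrm T}\hat\psi\|\big)\|\theta_j\|.$$

So the minimizers of (1) are exactly the restricted minimizers extended by zero. This proves Theorem 1.

The splines with coefficients $\theta_0$ are uniformly within $O_P(K^{-d}+n^{-1/2})$ of the $\alpha_{0j}$. The splines with coefficients $\hat\theta-\theta_0$ have norm at most $2\|\hat\theta-\theta_0\|=O_P(r)$. This proves Theorem 2. ∎

### A.3. Proof of Theorem 3

By (2), condition (B2b) holds. Moreover $\sqrt n\,r_*=o_P(1)$. By Theorem 1 and Proposition A.1, we may therefore replace $\hat\beta^{(1)}$ by $\tilde\beta$, the last $s_2$ coordinates of $\tilde\theta$.

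Apply (F1) to $\Gamma^{add}$ and note that $\sqrt{s_2}K^{-d}\to0$. For every $\beta\in R^{s_2}$ we obtain a vector $v$, with last coordinates $\beta$, such that

$$|\beta^{\mathrm T}\tilde X-v^{\mathrm T}U^\circ|\le o(1)\|\beta\|\quad\text{uniformly}. \tag{A.5}$$

Together with (A2) and $\Xi\preceq E(\rho X^{(1)}X^{(1)\mathrm T})$, this shows that $cI\preceq\Xi\preceq CI$ and $\|v\|\le C\|\beta\|$.

Take $\beta=\Xi^{-1}e$, and put $D=e^{\mathrm T}\Xi^{-1}\tilde X$ and $\bar e=(0,e^{\mathrm T})^{\mathrm T}$. The definition of the projection gives $E(\rho U^\circ D)=\bar e$. Thus (A.5) and (A2) give $\|E(\rho U^\circ U^{\circ\mathrm T})v-\bar e\|=o(1)$, and (A.1) gives $\|nH^{-1}\bar e-v\|=o_P(1)$. Using (A.5) again, and $\|\bar z\|=o_P(1)$, we see that $y=n\mathbf UH^{-1}\bar e$ satisfies $\sum_i(y_i-D_i)^2=o_P(n)$. Consequently

$$\begin{aligned}\sqrt n\,e^{\mathrm T}(\tilde\beta-\beta_0^{(1)})&=n^{-1/2}\sum_iy_i(\varepsilon_i+\bar\alpha\rho_i)\\&=n^{-1/2}\sum_iD_i(\varepsilon_i+\bar\alpha\rho_i)+o_P(1)\\&=n^{-1/2}\sum_i\{D_i\varepsilon_i+E(\rho D)\,\alpha_0(W_i)\}+o_P(1).\end{aligned}$$

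The second line uses the conditional variance for the $\varepsilon$ term and the Cauchy–Schwarz inequality for the $\bar\alpha$ term. The third uses Chebyshev's inequality for $n^{-1}\sum_i\rho_iD_i$.

The summands are i.i.d. with mean zero, and their two parts are uncorrelated. Since $E(\rho D^2)=e^{\mathrm T}\Xi^{-1}e$ and $E(\rho D)=e^{\mathrm T}\Xi^{-1}\pi$, their variance is $e^{\mathrm T}\Omega e\ge c$. By (A.5), (A4), and (A5), their fourth moment is $O(E\|U^\circ\|^4+1)=O(N^2)=o(n)$. Lyapunov's theorem gives the first assertion, and the Cramér–Wold device gives the second. ∎
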